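# Leak Tracing under Random Perturbation at Multiple Privacy Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-level uniform perturbation gives each of $m$ recipients a randomized copy of a dataset, correlated so that a coalition learns no more than its most trusted member. Recipients at similar levels thus hold almost identical copies, which seems to prevent the holder from finding out who leaked one. We show that the algorithm of Xiao, Tao and Chen is nevertheless a fingerprinting code as it stands. We assume that the $n$ tuples are drawn independently from a known distribution, and that colluders have no information about them beyond their copies.

We then determine the tradeoff between privacy and tracing. Allow a coalition to learn as much as a recipient whose retention probability is $e^\eta$ times its highest one. Let $h_i$ be the logarithmic distance, capped at 1, from the retention probability of recipient $i$ to the nearest other one. Under the best scheme, the advantage over blind guessing that $k\ge2$ colluders can publish without being traced is

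$$\Theta\Big(\min\Big\{1,\ \max_{|S|=k}\sum_{i\in S}\sqrt{\tfrac{\ln(1/\delta)}{n(h_i+\eta)}}\Big\}\Big).$$

This holds for a fixed non-degenerate data distribution, retention probabilities bounded away from 0 and 1, small $\eta$, a false-accusation probability $\delta$ polynomially small in $k$, and $n\ge\ln(1/\delta)$. An online algorithm attains the bound, and each copy it produces is distributed exactly as ordinary uniform perturbation. The lower bound covers all schemes with the latter property.

## 1. INTRODUCTION

*Uniform perturbation* [17] anonymizes a dataset by keeping each sensitive value with a *retention probability* $p$, and otherwise drawing a uniform value from the domain. Xiao, Tao and Chen [18] extended it to many recipients with different retention probabilities. Under their algorithm every copy has the usual distribution, and pooling copies reveals nothing beyond the best copy in the pool. One of their motivations is a holder who sells data at prices that depend on accuracy.

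### 1.1 Leaks at multiple privacy levels

Such a holder also has to worry that buyers will pass the data on. Suppose that Alice, Bob and Charlie have retention probabilities 40%, 39% and 38%, and that a useful version of the dataset appears in public. Can the holder tell who is responsible?

The copies of Alice and Bob differ on fewer than 2.5% of the tuples in expectation. By adding noise, Alice can produce a table with exactly the distribution of Bob's. Several recipients can also splice their copies together, or take a majority vote.

The standard defense is to hide a different mark in each copy. Marks, however, make copies differ, and differences are what colluders use to infer private values. Independent perturbation lets a large coalition recover the data, while identical copies make tracing impossible. Indeed, we will see that the two requirements of [18] determine the joint distribution of the copies completely, so there is no freedom left for inserting a mark. We therefore ask: *can leaks be traced when collusion is useless, and how much privacy must be given up to trace them better?*

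### 1.2 Contributions

We measure a leak by its *value* $\gamma$, the fraction of tuples it gets right in excess of chance. A coalition may compute the leak from its copies in any way. Let $L=\ln(1/\delta)$, where $\delta$ bounds the probability of accusing any given innocent recipient. Under the assumptions in the abstract, which Theorem 4 states precisely, we obtain the following for $\gamma$ below a small constant.

1. **Tracing is possible at no cost in privacy.** With geometrically spaced retention probabilities, the algorithm of [18] allows tracing of $k$ colluders once $n$ is of order $mk^2L/\gamma^2$. No scheme with the two properties of [18] can manage with asymptotically fewer tuples, wherever the retention probabilities are placed.

2. **A small relaxation removes the factor $m$.** Suppose that a coalition may gain a factor $e^\eta$ in retention probability. By randomizing each recipient's level separately for each tuple, we trace with $O(k^2L/(\eta\gamma^2))$ tuples, even when all recipients request the same level.

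3. **The same algorithm is optimal throughout.** For every list of levels and every $\eta$ in the stated ranges, it is within a constant factor of the best scheme. It need not know $k$ or the future requests.

The lower bounds apply also to offline schemes that correlate different tuples and keep secret keys.

Section 2 reviews earlier work, Section 3 recalls multi-level perturbation, and Section 4 defines the problem. Section 5 presents and analyzes the algorithm, and Section 6 proves its optimality. Section 7 sharpens the results for the algorithm of [18]. Section 8 concludes.

## 2. RELATED WORK

The relevant work falls into three groups.

**Multi-level release.** Counterparts of [18] are known for Gaussian noise [11], Laplace noise [10], gradual randomized response [12], and wider classes of mechanisms [1, 16]. These works limit what a coalition can infer. They do not study who is responsible for a leak.

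**Fingerprinting codes.** Boneh and Shaw [2] gave a code whose columns are step functions of the user index and whose length is roughly cubic in the number of users. Peikert, shelat and Smith [13] showed that this construction cannot be substantially shortened. Tardos [15] used columns with random biases to reach the optimal length $\Theta(k^2L)$. Our two extremes resemble these two codes.

Bun, Ullman and Vadhan [3] made codes robust by hiding them among constant columns. Peter, Tsfadia and Ullman [14] varied the amount of this padding, which produces a factor like our $1/\eta$ when there is a single level. Dwork et al. [7] traced from weakly accurate outputs. In the code constructions the designer is free to choose the codewords. In our problem each codeword has a prescribed distribution, and every set of codewords must meet its own privacy constraint.

We borrow several techniques. Tracing by differentiating an expectation appears in fingerprinting lemmas [7] and in the score attack [4]; here the derivative is taken with respect to a recipient's privacy level. Our truncation of scores follows Catoni [5]. Our lower bounds follow [13, 15] in comparing a guilty coalition with one that lacks a given member.

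**Fingerprinting private data.** Gambs et al. [8] combine sanitization with personalized marks. Yilmaz and Ayday [19] observe experimentally that overlapping marks improve privacy and weaken tracing. Closest to our question, Ji et al. [9] use randomized response as the fingerprint. They give each copy its own noise and control the privacy loss that accumulates over the copies.

To our knowledge, no earlier work traces leaks while keeping collusion useless, or gives matching bounds on the extra privacy loss that tracing requires of uniform perturbation.

## 3. PRELIMINARIES

The sensitive attribute has domain $DOM$ of size $s\ge2$. Uniform perturbation applies the matrix

$$K_p(x,y)=p\,\mathbf 1\{x=y\}+(1-p)/s$$

independently to each tuple. These matrices satisfy $K_pK_{p'}=K_{pp'}$, and $K_p$ is invertible for $p>0$.

**Privacy guarantees.** A release is $\varepsilon$-*differentially private* [6] if changing one sensitive value changes the probability of each output by a factor of at most $e^\varepsilon$. For uniform perturbation the best such factor is

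$$\Gamma(p)=1+\frac{sp}{1-p}.$$

**The multi-level algorithm.** Let $1=p_0>p_1\ge\dots\ge p_m>0$. Consider one tuple, with sensitive value $Y_0=X$. By Lemma 1 of [18], the values $Y_1,\dots,Y_m$ released by its algorithm *multi-pert* form a Markov chain with transition matrices $K_{p_i/p_{i-1}}$.

We use a continuous description of this chain. Let $N(t)$ be a Poisson process of rate 1, whose points we call *jumps*. Let $V_0=X$, and let $V_1,V_2,\dots$ be independent uniform values. The *path* of the tuple is $W(t)=V_{N(t)}$. It is a Markov process with transition matrix $K_{e^{-u}}$ over time $u$. Reading it at the times $\ln(1/p_i)$ reproduces the chain.

## 4. PROBLEM DEFINITION

Superscripts index tuples and subscripts index recipients. We drop the superscript when discussing a single tuple.

The values $X^1,\dots,X^n$ are independent draws from a distribution $q$ known to the holder. There are $m\ge2$ recipients, with *levels* $1>p_1\ge\dots\ge p_m>0$. The levels do not depend on the data or the copies, but they may be revealed in any order.

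A *scheme* maps the dataset randomly to copies $Y_1,\dots,Y_m\in DOM^n$ and an arbitrary secret state. For every dataset, $Y_i$ must be distributed as uniform perturbation with retention probability $p_i$. Write $Y_S$ for the copies of a non-empty coalition $S$, and $p_S$ for its highest level.

The scheme has *slack* $\eta$ if $Y_S$ is $\ln\Gamma(e^\eta p_S)$-differentially private for every $S$. Thus *multi-pert* has slack 0. Throughout, we assume that $0\le\eta\le1$ and $e^\eta p_1<1$, and that the levels are distinct if $\eta=0$.

A *leak* by $S$ is any randomized function $Z\in DOM^n$ of $Y_S$. In particular, its entries can be matched to the original tuples. Its *value* is

$$\mathrm{val}(Z)=\frac1n\sum_{j=1}^n f^j(Z^j),\qquad f^j(z)=\mathbf 1\{X^j=z\}-q(z).$$

A leak that ignores the copies has expected value 0. A leak whose accuracy exceeds $\max_z q(z)$ by $\gamma$ has value at least $\gamma$. The copy $Y_i$ has expected value $\theta p_i$, where $\theta=1-\sum_x q(x)^2$.

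A *tracer* sees the leak, the dataset, the copies and the secret state, and accuses a set of recipients. It is $\delta$-*sound* if, for each $i$ and each leak by a coalition not containing $i$, it accuses $i$ with probability at most $\delta$. A leak by $S$ *escapes above* $\gamma$ if its value exceeds $\gamma$ and no member of $S$ is accused. All these probabilities include the draw of the data.

Our goal is to find $\gamma^*_k$, the infimum of those $\gamma$ for which some scheme of slack $\eta$ and some $\delta$-sound tracer have the following property: every leak by at most $k$ recipients escapes above $\gamma$ with probability at most $1/2$. Table 1 defines the quantities that appear in the answer.

| Symbol | Definition |
|---|---|
| $L$ | $\ln(1/\delta)$ |
| $h_i$ | $\min\{1,\ \min_{l\ne i}\lvert\ln(p_i/p_l)\rvert\}$, with $l$ ranging over recipients |
| $\hat h_i$ | $\min\{h_i,\ln(1/p_i)\}$, which equals $h_i$ for $i\ge2$ |
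| $b_i$ | $\sqrt{L/(n(h_i+\eta))}$ |
| $\Lambda_k$ | $\min\{1,\ \max_{\lvert S\rvert=k}\sum_{i\in S}b_i\}$ |

**Table 1: Notation for the bounds**

## 5. TRACEABLE MULTI-LEVEL PERTURBATION

### 5.1 Algorithm

The holder keeps one path per tuple, and each recipient reads it at a slightly randomized time. For $\eta>0$, let $U$ have density

$$w(u)=\frac2\eta\sin^2\frac{\pi u}{\eta}\qquad(0\le u\le\eta),$$

with $w=0$ elsewhere. For $\eta=0$, let $U=0$. Define $t_i$ by $e^{-t_i}E[e^{-U}]=p_i$. Then

$$p_i\le e^{-t_i}\le e^\eta p_i<1,\qquad |t_i-t_l|=|\ln(p_i/p_l)|.\tag{1}$$

We call $[t_i,t_i+\eta]$ the *window* of recipient $i$. Figure 1 gives the release and tracing procedures. Here $\mathrm{clip}(u)$ is the point of $[-1,1]$ nearest to $u$.

> **Algorithm** *dither-pert* $(p_i)$
> 1. for each tuple $j$, draw a fresh $U_i^j$ distributed as $U$
> 2. return the copy with $Y_i^j=W^j(t_i+U_i^j)$
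>
> **Algorithm** *trace* $(Z)$, with scores $T_i^j(z)$ and constants $v_i>0$
> 1. for each recipient $i$, set $\lambda_i=\sqrt{L/(nv_i)}$
> 2. accuse $i$ if $\sum_j\mathrm{clip}\big(\lambda_iT_i^j(Z^j)\big)\ge2L$

**Figure 1: Releasing and tracing**

We use $v_i=121/(\hat h_i+\eta)$ and $T_i(z)=f(z)\,\ell_i$. The factor $\ell_i$ is chosen at tracing time as follows.

- *Isolated recipients* ($\hat h_i\ge2\eta$). Put $r=\hat h_i/2$. Let $N^-$ and $N^+$ count the jumps in the intervals of length $r$ immediately before and after the window. Set $\ell_i=(N^+-N^-)/r$.

- *Crowded recipients* ($\hat h_i<2\eta$). Let $I=\{u\in[0,\eta]:W(t_i+u)=Y_i\}$. Set $\ell_i=\int_Iw'\big/\int_Iw$.

**Example 1.** Suppose that all recipients request the same level, and that $\eta$ is small. Most paths have no jump in the common window. For those tuples everyone receives the same value, and every score is zero.

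Now suppose that a path changes value once in the window, at offset $u$. Each recipient independently receives the earlier value with probability $\int_0^uw$. The tuple thus behaves like a column of a Tardos code, with a bias set by the position of the jump. The factor $\ell_i$ is positive for holders of the earlier value and negative for the others.

### 5.2 Theoretical analysis

We first verify privacy.

**THEOREM 1.** *Dither-pert is a scheme with slack $\eta$. Moreover, each $Y_S$ is a randomized function of a single uniform perturbation with retention probability at most $e^\eta p_S$.*

PROOF. Since $K_p$ is affine in $p$, recipient $i$ sees the matrix $E[K_{\exp(-t_i-U)}]=K_{p_i}$, independently for each tuple. Let $t=\min_{i\in S}t_i$. By the Markov property, $Y_S$ can be generated from the values $W^j(t)$ without further access to the data. These values form a uniform perturbation with retention probability $e^{-t}\le e^\eta p_S$. □

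The next lemma reduces tracing to three conditions on one tuple. The first says that an innocent recipient has expected score zero. The second says that the scores together account for the value of any guess. The third bounds their size.

**LEMMA 1.** *Suppose that the copies and scores are generated independently for each tuple, and that for all $i$ and $z$:*

- (A) $E[T_i(z)\mid (Y_l)_{l\ne i}]=0$;
- (B) $E[f(z)-\sum_{l=1}^mT_l(z)\mid Y_1,\dots,Y_m]=0$;
- (C) $E[\max_zT_i(z)^2]\le v_i$.

*Then trace is $\delta$-sound. Every leak by any coalition $S$ escapes above $5\sqrt{L/n}\,\big(1+\sum_{i\in S}\sqrt{v_i}\big)$ with probability at most $\delta$.*

PROOF. Given in Appendix 1. □

Both forms of $\ell_i$ measure the effect of moving the window of recipient $i$. For a function $\Phi$ on $DOM^{m+1}$, put

$$\Psi(t_1,\dots,t_m)=E[\Phi(X,Y_1,\dots,Y_m)].$$

This function is continuously differentiable near the actual times. For $\eta>0$, it is a bounded function convolved with a compactly supported $C^1$ density. For $\eta=0$, it is locally a polynomial in the numbers $e^{-(t_i-t_{i-1})}$, where $t_0=0$.

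**LEMMA 2.** *For every $\Phi$ and $i$, we have $E[\Phi\,\ell_i]=-\partial\Psi/\partial t_i$. Furthermore, $E[\ell_i^2]\le121/(\hat h_i+\eta)$.*

PROOF. Suppose first that $i$ is isolated, so that $\eta+r\le\hat h_i$. By (1), the interval $(t_i-r,\,t_i+\eta+r)$ lies in $(0,\infty)$ and meets no other window.

The copies depend on the Poisson process only through five independent pieces: the part before this interval, the count $N^-$, the part inside the window measured from its left end, the count $N^+$, and the part after the interval. Move the window by $u$, where $|u|<r$, keeping the outer interval fixed. The only change in distribution is that $N^-$ and $N^+$ now have means $r+u$ and $r-u$.

The logarithmic derivative of their joint probability at $u=0$ is

$$(N^-/r-1)-(N^+/r-1)=-\ell_i.$$

This proves the identity. Also, $E[\ell_i^2]=2/r=4/\hat h_i\le6/(\hat h_i+\eta)$.

Suppose next that $i$ is crowded. Its reading time has density $w(\cdot-t_i)$, so

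$$-\partial\Psi/\partial t_i=E[\Phi\cdot w'(U_i)/w(U_i)].$$

Given the path, the pairs $(U_l,Y_l)$ of different recipients are independent. Hence

$$E[w'(U_i)/w(U_i)\mid W,Y_1,\dots,Y_m]=E[w'(U_i)/w(U_i)\mid W,Y_i]=\ell_i,$$

which proves the identity.

If the window contains no jump, then $\ell_i=\int w'=0$. A jump occurs there with probability at most $\eta$. For every path, Jensen's inequality gives $E[\ell_i^2\mid W]\le\int_0^\eta (w')^2/w=4\pi^2/\eta^2$. Therefore

$$E[\ell_i^2]\le4\pi^2/\eta\le12\pi^2/(\hat h_i+\eta)\le121/(\hat h_i+\eta).\qquad\square$$

The main observation is that delaying *all* windows by $u$ multiplies the expected value of every guessing rule by exactly $e^{-u}$. The value therefore equals the sum of the effects of the individual windows.

**THEOREM 2.** *Under dither-pert, trace is $\delta$-sound. For every coalition $S$, of any size, every leak escapes above*

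$$63\sum_{i\in S}\sqrt{\frac{L}{n(\hat h_i+\eta)}}$$

*with probability at most $\delta$.*

PROOF. We check the conditions of Lemma 1. Condition (C) follows from Lemma 2, since $|f|\le1$.

Fix $z$ and take $\Phi=f(z)F(Y_1,\dots,Y_m)$ for an arbitrary function $F$. If $F$ ignores $Y_i$, then $\Psi$ does not depend on $t_i$. Lemma 2 gives $E[F\,T_i(z)]=0$, which is (A).

For (B), define $\sigma_z(x)=q(x)(\mathbf 1\{x=z\}-q(z))$. These numbers sum to zero over $x$, so

$$\sum_x\sigma_z(x)K_\rho(x,y)=\rho\,\sigma_z(y).\tag{2}$$

Let $\bar F(y)$ be the mean of $F$ when the path starts at $y$. Delaying all windows by $u\ge0$ amounts to starting the path at $W(u)$. Thus

$$\Psi(t_1+u,\dots,t_m+u)=\sum_{x,y}\sigma_z(x)K_{e^{-u}}(x,y)\bar F(y)=e^{-u}\Psi(t_1,\dots,t_m).$$

Differentiate at $u=0$ and apply Lemma 2. This gives $E[F f(z)]=\sum_iE[F\,T_i(z)]$, which is (B).

Finally, $\hat h_i+\eta\le2$, so the leading 1 in the bound of Lemma 1 is at most $\sqrt2\,(\hat h_i+\eta)^{-1/2}$ for any $i\in S$. The theorem follows because $5(11+\sqrt2)<63$. □

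**Remark.** The proof does not use that the tuples share one distribution. Theorem 2 still holds if tuple $j$ has its own known distribution $q^j$, used in $f^j$. For example, $q^j$ may be the distribution conditional on the tuple's public attributes.

**Space and time.** Suppose, as in [18], that all levels are at least a constant $c$. The paths are needed only up to time $\ln(1/c)+2$, so each has $O(1)$ jumps in expectation. A new copy takes $O(n)$ expected time and requires no knowledge of the other requests. The holder must record $Y_i^j$ only when path $j$ jumps in window $i$. Counting a real number as one word, the expected space is $O(n+m+\eta nm)$.

## 6. OPTIMALITY

We now consider an arbitrary scheme of slack $\eta$. Privacy forces neighboring copies to be close, and close copies can be substituted for each other. Let $d$ denote Hamming distance.

**LEMMA 3.** *If $l\ne i$ minimizes $|\ln(p_i/p_l)|$, then $E[d(Y_i,Y_l)]\le sn(h_i+\eta)$.*

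PROOF. Fix a tuple $j$ and the sensitive values of all other tuples. Let $J(y,y'\mid x)$ be the probability that $(Y_i^j,Y_l^j)=(y,y')$ when $X^j=x$. Put

$$p'=e^\eta\max\{p_i,p_l\},\qquad p=\min\{p_i,p_l\},\qquad\xi=\frac{p'-p}{1-p'}.$$

For $x\ne y$, the prescribed distribution of $Y_i$ gives

$$\sum_{y'}\big[\Gamma(p')J(y,y'\mid x)-J(y,y'\mid y)\big]=\frac{p'-p_i}{1-p'}\le\xi.$$

Each summand is non-negative by differential privacy, so each is at most $\xi$. Symmetrically, $\Gamma(p')J(y,y'\mid x)-J(y,y'\mid y')\le\xi$ whenever $x\ne y'$.

Now fix $y\ne y'$ and let $M=\max_xJ(y,y'\mid x)$. The maximizing $x$ differs from $y$ or from $y'$, so $\Gamma(p')M\le M+\xi$. Hence

$$M\le\frac{\xi}{\Gamma(p')-1}=\frac{1-p/p'}{s}\le\frac{h_i+\eta}{s}.$$

Sum over the pairs $y\ne y'$ and over the tuples. □

A *mixing leak* has non-negative weights $a_1,\dots,a_m$ with sum at most $1/2$. Independently for each tuple $j$, it outputs $Y_i^j$ with probability $a_i$, and a uniform value with the remaining probability.

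**LEMMA 4.** *Consider a mixing leak in which $a_i$ is constant and the other weights are functions of the copies other than $Y_i$. Let $l\ne i$, and let $\mathcal E$ be an event determined by the copies. Every $\delta$-sound tracer satisfies*

$$\Pr[i\text{ is accused},\ \mathcal E]^2\le\delta\cdot E\big[\mathbf 1_{\mathcal E}(1+4sa_i^2)^{d(Y_i,Y_l)}\big].$$

PROOF. Condition on everything the holder has, and let $P$ be the distribution of the leak. Let $Q$ be its distribution when $Y_l$ is used in place of $Y_i$. The latter leak does not use $Y_i$, so overall it leads to an accusation of $i$ with probability at most $\delta$.

Both $P$ and $Q$ are product distributions. Their factors agree where $Y_i^j=Y_l^j$. Elsewhere they differ by $a_i$ at two values, and each value has probability at least $1/(2s)$. Thus

$$\sum_zP(z)^2/Q(z)\le(1+4sa_i^2)^{d(Y_i,Y_l)}.$$

Write the probability in the lemma as an expectation under $Q$, weighted by $P/Q$, and apply Cauchy–Schwarz. □

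Lemma 3 controls only the average distance, so a scheme could mark a few randomly chosen copies heavily. The coalition below defends against this by comparing its copies before using them.

**THEOREM 3.** *Let $2\le k\le m$ and $\delta\le(10k)^{-4}$. For every scheme of slack $\eta$ and every $\delta$-sound tracer, some coalition of at most $k$ recipients has a leak such that, with probability at least $0.7$, no member is accused and*

$$\mathrm{val}(Z)\ge\frac{\theta p_m}{312\,s}\Lambda_k-\frac4{\sqrt n}.$$

PROOF. *The coalition.* Take the $k$ recipients with the largest $b_i$. Give each a partner $i'\in\{i-1,i+1\}$ whose level is nearest to $p_i$ in the sense of Lemma 3. Split these $k$ recipients into four classes by the parity of $i$ and the sign of $i'-i$. Within a class, the pairs $\{i,i'\}$ are disjoint.

Choose the class with the largest sum of $b_i$. Let $R$ consist of its $\lfloor k/2\rfloor$ members with the largest $b_i$, or of the whole class if it is smaller. Then $\beta=\sum_{i\in R}b_i\ge\Lambda_k/12$. The coalition is the union of the pairs $\{i,i'\}$ for $i\in R$.

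*The leak.* Call a pair *close* if $d(Y_i,Y_{i'})\le20sn(h_i+\eta)$. For $i\in R$, put

$$a_i=\frac{b_i}{13s\max\{1,\beta\}}.$$

The sum $A$ of these numbers lies between $\Lambda_k/(156s)$ and $1/26$. The coalition uses the mixing leak that gives weight $a_i$ to each $i\in R$ whose pair is close, and weight zero to everyone else.

*Accusations.* Fix $i\in R$. Let $Z^+$ and $Z^-$ be the leaks obtained by fixing the weight of $i$ at $a_i$ and at 0, respectively. The real leak follows $Z^+$ when the pair is close and $Z^-$ otherwise.

Neither $Z^+$ nor $Z^-$ uses $Y_{i'}$, so $i'$ is accused with probability at most $2\delta$. The leak $Z^-$ does not use $Y_i$ either. For $Z^+$, Lemma 4 gives

$$\Pr[i\text{ is accused, pair is close}]^2\le\delta\exp\big(80s^2a_i^2n(h_i+\eta)\big)\le\delta e^{80L/169}\le\delta^{1/2}.$$

Hence $i$ is accused with probability at most $\delta+\delta^{1/4}$. The probability that any member is accused is at most $(k/2)(3\delta+\delta^{1/4})\le0.1$.

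*Value.* By Lemma 3 and Markov's inequality, each pair fails to be close with probability at most $1/20$. By Markov's inequality again, the close pairs have total weight at least $A/2$ with probability at least $0.9$.

Given the data and the copies, $\mathrm{val}(Z)$ has mean $\sum_{\text{close}}a_i\mathrm{val}(Y_i)$ and variance at most $1/n$. Each $\mathrm{val}(Y_i)$ has mean $\theta p_i$ and variance at most $1/n$. By the triangle inequality,

$$\Big\|\mathrm{val}(Z)-\theta\sum_{\text{close}}a_ip_i\Big\|_2\le\frac{1+A}{\sqrt n}.$$

This difference therefore exceeds $4/\sqrt n$ in absolute value with probability less than $0.1$. A union bound over the three failure events completes the proof. □

**THEOREM 4.** *Fix $s$, a distribution $q$ that is not a point mass, and $c\in(0,1/2)$. There is a $\delta_0>0$ with the following property. If all levels lie in $[c,1-c]$, $\eta$ is as in Section 4, $2\le k\le m$, $\delta\le\min\{\delta_0,(10k)^{-4}\}$ and $n\ge L$, then*

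$$\gamma_k^*=\Theta(\Lambda_k).$$

*The constants depend only on $s$, $q$ and $c$. Dither-pert attains the upper bound with escape probability at most $\delta$.*

PROOF. We have $\hat h_i\ge ch_i$, and no leak has value above 1. Theorem 2 therefore gives the upper bound. For the lower bound, $\Lambda_k\ge\sqrt{L/(2n)}$. When $\delta_0$ is small enough, the term $4/\sqrt n$ in Theorem 3 is thus at most half of the main term. □

**COROLLARY 1.** *Under the assumptions of Theorem 4, let $\gamma$ be below a sufficiently small constant. The number of tuples needed for $\gamma_k^*\le\gamma$ is*

$$\Theta\Big(\frac{k^2L}{(\eta+1/m)\gamma^2}\Big)$$

*for the best placement of the levels. It is $\Theta(k^2L/(\eta\gamma^2))$ when $\eta>0$ and all levels are equal, which is the worst placement.*

PROOF. Geometric spacing across $[c,1-c]$ gives $h_i=\Theta(1/m)$ for all $i$. Every placement has $\sum_ih_i\le2\ln(1/c)$, so at least half of the recipients have $h_i\le4\ln(1/c)/m$. Equal levels give $h_i=0$. Substitute these into Theorem 4. □

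For equally trusted recipients, the least slack that permits tracing is therefore $\Theta(k^2L/(n\gamma^2))$ whenever this quantity is small. It vanishes as the dataset grows. Independent perturbation, by contrast, multiplies the coalition's differential privacy parameter by $k$.

## 7. THE CASE OF ZERO SLACK

We return to the exact requirements of [18]. They allow only one distribution, even when privacy is stated in the differential form of Section 4.

**THEOREM 5.** *Under every scheme of slack 0, the copies have the same joint distribution as under multi-pert.*

PROOF. For a dataset $x$, write the distribution of $(Y_i,\dots,Y_m)$ as $K_{p_i}^{\otimes n}(x,y)\,Q_x(\cdot\mid y)$, where $y$ is the value of $Y_i$.

Suppose that $x$ and $x'$ differ only in tuple $j$, with $x^j=y^j$. The first factors have ratio exactly $\Gamma(p_i)$. Differential privacy therefore forces $Q_x(\cdot\mid y)\le Q_{x'}(\cdot\mid y)$ pointwise, and so these two distributions are equal. Every dataset can be turned into $y$ by changes of this kind. Hence $Q_x=Q$ does not depend on $x$.

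The matrix product $K_{p_i}^{\otimes n}Q$ is the distribution of $(Y_{i+1},\dots,Y_m)$ given the dataset. This determines $Q$, because $K_{p_i}^{\otimes n}$ is invertible. Downward induction on $i$ proves uniqueness, and *multi-pert* has slack 0. □

For this distribution we can treat each coalition separately, with the correct dependence on small retention probabilities.

**THEOREM 6.** *Let $\eta=0$.*

*(i) For multi-pert there is a $\delta$-sound tracer that needs no secret state beyond the dataset and the copies. Every leak by any coalition $S$ escapes above*

$$5\sqrt{L/n}+5\sqrt{8s}\sum_{i\in S}p_i\sqrt{L/(n\hat h_i)}$$

*with probability at most $\delta$.*

*(ii) Suppose that $\sum_{i\in S}b_i\le1$ and $\delta\le(10|S|)^{-4}$. Against every scheme of slack 0 and every $\delta$-sound tracer, $S$ has a leak such that, with probability at least $0.8$, no member is accused and the value is at least*

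$$\frac\theta{\sqrt{8s}}\sum_{i\in S}p_i\sqrt{L/(nh_i)}-\frac4{\sqrt n}.$$

PROOF. (i) Put $\rho_i=p_i/p_{i-1}$, $G_0(z)=f(z)$, $G_{m+1}(z)=0$, and

$$G_i(z)=\frac{p_i\,\sigma_z(Y_i)}{K_{\rho_i}(Y_{i-1},Y_i)}\qquad(1\le i\le m).$$

Let $T_i=G_i-G_{i+1}$ for $0\le i\le m$. We claim that $T_i(z)$ has mean zero given all of $Y_0,\dots,Y_m$ except $Y_i$.

Let $0<i<m$, and let the neighbors of $Y_i$ be $a$ and $a'$. The conditional probability of $Y_i=y$ is proportional to $K_{\rho_i}(a,y)K_{\rho_{i+1}}(y,a')$. By (2), the sum of $G_i$ against these weights is $p_{i+1}\sigma_z(a')$. The sum of $G_{i+1}$ is the same, because $\sum_yK_{\rho_i}(a,y)=1$. For $i=0$, the argument applies with $q(y)$ in place of $K_{\rho_i}(a,y)$. For $i=m$, the claim follows from $\sum_y\sigma_z(y)=0$.

The claim gives (A). It also gives (B), because $f-\sum_{i\ge1}T_i=T_0$.

Since $|\sigma_z(y)|\le q(y)$ and $K_\rho\ge(1-\rho)/s$, we have $E[\max_zG_i(z)^2]\le sp_i^2/(1-\rho_i)$. Both $1-\rho_i$ and, for $i<m$, $1-\rho_{i+1}$ are at least $\hat h_i/2$. So (C) holds with $v_i=8sp_i^2/\hat h_i$, and Lemma 1 applies.

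(ii) Use the mixing leak with $a_i=b_i/\sqrt{8s}$ for $i\in S$. Let $l$ be the recipient nearest to $i$. By Theorem 5, $d(Y_i,Y_l)$ is binomial with $n$ trials and success probability at most $h_i$. By Lemma 4, the probability of accusing $i$ is at most

$$\big(\delta\,(1+4sa_i^2h_i)^n\big)^{1/2}\le\big(\delta e^{L/2}\big)^{1/2}=\delta^{1/4}.$$

Some member is therefore accused with probability at most $0.1$. The value has mean $\theta\sum_ia_ip_i$ and variance at most $1/n$, so Chebyshev's inequality finishes the proof. □

The tracer in (i) can run on the compressed histories of [18]. The score of recipient $i$ depends only on how many tuples have each pattern $(Y_{i-1},Y_i,Y_{i+1},Z)$. As $i$ increases, these counts change only near the changes of a chain. If all levels are at least $c$, each tuple has $O(1+\ln(1/c))$ such changes in expectation [18, Lemma 2]. For fixed $s$ and $c$, one sweep over the sorted levels therefore computes all scores in $O(n+m)$ expected time.

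## 8. CONCLUSIONS

The distribution that makes collusion useless also lets the holder trace valuable leaks, provided that the levels are distinct and the dataset is large enough. How much a recipient can leak undetected is governed by the gap to the nearest other level. A slack of $\eta$ acts like widening every gap by $\eta$, and under the assumptions of Theorem 4 no scheme does better by more than a constant factor.

Our analysis assumes independent tuples, a known distribution that captures the coalition's prior knowledge, and levels chosen without reference to earlier copies. We have not determined the optimal dependence on the domain size or, for positive slack, on retention probabilities near 0 or 1.

## 9. REFERENCES

[1] J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

[2] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 44(5), 1998.

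[3] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM Journal on Computing*, 47(5), 2018.

[4] T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

[5] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré (B)*, 48(4), 2012.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[7] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[8] S. Gambs, J. Lolive, and J.-M. Robert. Entwining sanitization and personalization on databases. In *AsiaCCS*, 2018.

[9] T. Ji, E. Ayday, E. Yilmaz, M. Li, and P. Li. Privacy-preserving database fingerprinting. In *NDSS*, 2023.

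[10] F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

[11] Y. Li, M. Chen, Q. Li, and W. Zhang. Enabling multilevel trust in privacy preserving data mining. *TKDE*, 24(9), 2012.

[12] M. Pan. Randomized response with gradual release of privacy budget. arXiv:2401.13952, 2024.

[13] C. Peikert, a. shelat, and A. Smith. Lower bounds for collusion-secure fingerprinting. In *SODA*, 2003.

[14] N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604, 2023.

[15] G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

[16] S. Wang et al. Multi-tier differential private query release. arXiv:2606.15543, 2026.

[17] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309), 1965.

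[18] X. Xiao, Y. Tao, and M. Chen. Optimal random perturbation at multiple privacy levels. In *VLDB*, 2009.

[19] E. Yilmaz and E. Ayday. Collusion-resilient probabilistic fingerprinting scheme for correlated data. arXiv:2001.09555, 2020.

## Appendix 1. Proof of Lemma 1

Let $M_i=\max_z|T_i(z)|$. We use two inequalities that hold for all real $u$:

$$e^{\mathrm{clip}(u)}\le1+u+u^2,\qquad|u-\mathrm{clip}(u)|\le u^2/4.\tag{3}$$

**Soundness.** Suppose that $i$ is outside the coalition. Condition on all copies except $Y_i$, and on the coalition's coins. Then $Z$ is fixed and the tuples remain independent. By (A) and (3), the conditional expectation of $\exp\sum_j\mathrm{clip}(\lambda_iT_i^j(Z^j))$ is at most

$$\prod_j\Big(1+\lambda_i^2\,E\big[(M_i^j)^2\mid(Y_l^j)_{l\ne i}\big]\Big).$$

These factors do not involve $Z$ and are independent. Their product has expectation at most $(1+\lambda_i^2v_i)^n\le e^L$. By Markov's inequality, $i$ is accused with probability at most $e^{L-2L}=\delta$.

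**Escape.** If $n<L$, the stated threshold exceeds 1 and there is nothing to prove. Otherwise put

$$B=1+\sum_{i\in S}\sqrt{v_i},\qquad\mu=\frac{\sqrt{L/n}}{B},\qquad\Delta(z)=f(z)-\sum_{i\in S}\frac{\mathrm{clip}(\lambda_iT_i(z))}{\lambda_i}.$$

Then $|\Delta(z)|\le1+\sum_{i\in S}1/\lambda_i\le1/\mu$.

Condition (B), together with (A) for the recipients outside $S$, gives $E[f(z)-\sum_{i\in S}T_i(z)\mid Y_S]=0$. By (3), for every $z$,

$$E[e^{\mu\Delta(z)}\mid Y_S]\le1+\frac\mu4\sum_{i\in S}\lambda_iE[M_i^2\mid Y_S]+\mu^2E\Big[\Big(1+\sum_{i\in S}M_i\Big)^2\ \Big|\ Y_S\Big].$$

The right side does not depend on $z$. By (C) and Minkowski's inequality, its expectation is at most

$$1+\frac\mu4\sqrt{L/n}\,B+\mu^2B^2=1+\frac{5L}{4n}.$$

Condition on the coalition's copies and coins, and multiply over the tuples as in the soundness argument. This yields $E\exp\big(\mu\sum_j\Delta^j(Z^j)\big)\le e^{5L/4}$. Hence, with probability at least $1-\delta$,

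$$\sum_j\Delta^j(Z^j)\le\frac{9L}{4\mu}=\frac94B\sqrt{nL}.$$

If this holds and no member of $S$ is accused, then

$$n\cdot\mathrm{val}(Z)\le\frac94B\sqrt{nL}+\sum_{i\in S}\frac{2L}{\lambda_i}\le\frac{17}4B\sqrt{nL}.$$

Thus $\mathrm{val}(Z)\le5B\sqrt{L/n}$, as required. □
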